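# Online Reinforcement Learning in Stochastic Games with a Forewarned Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward zero-sum stochastic games in which online play is interleaved with offline training. In $K$ of the $T$ rounds the learner controls both players, but it must announce each such round $\tau$ rounds ahead. We assume only that two *cooperating* players can travel between any two states in bounded expected time. We determine the minimax regret as a function of $K$ and $\tau$, up to logarithmic factors. Regret of order $\sqrt T$ takes $T^{3/4}$ controlled rounds when the schedule is published, against $T^{1/2}$ when it is secret. Under a published schedule the regret passes through three regimes: $T/\sqrt K$, $T^2/K^2$ and $\sqrt T$. The gap comes entirely from the opponent's non-stationarity. Against stationary opponents, and hence in MDPs, notice is free.

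## 1 Introduction

An agent deployed against an adversary is usually taken out from time to time for practice or maintenance. On those occasions its operator decides what both sides do. We study this situation in zero-sum stochastic games (SGs, [15]) with average reward.

Wei, Hong and Lu [18] consider two ways of learning an SG. In the *online* setting the learner faces an arbitrary opponent, and in the *offline* setting it controls both players. In both, they assume that the learner can reach any state whatever the opponent does. They close by asking what is possible if states can be reached only by the two players together.

Under that weaker assumption neither setting works alone. Online, the opponent can hold the learner in a bad state. Offline, a rare transition into such a state goes unnoticed (Section 7). The two settings must be interleaved, which raises a question that seems not to have been asked: *does it matter whether the opponent knows when the learner will take control?*

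We show that it does, and we find the exact rate. The reason is that an opponent can *lend*: it pays a high reward now, with some chance of moving the play to a state where the learner earns little for a long time. Loans make the reward noisy, and so they slow down learning. An intervention that returns the play to a good state cancels the outstanding loan. We prove that in every SG, the loans cancelled by randomly timed interventions pay for the noise. A forewarned opponent, however, stops lending in time.

A central device of [18] replaces a non-stationary opponent by a stationary one. Our results show that no such replacement is possible here. With $\sqrt T$ published rounds of control, the minimax regret is of order $T^{1/2}$ against stationary opponents and $T^{3/4}$ against arbitrary ones.

Later work on average-reward SGs gives Bayesian [7] and model-free [4] regret bounds in the purely online setting, under structural assumptions that exclude our games. In episodic games [16, 11] the restarts are part of the game and of its value. Minimax rates are known for weakly communicating MDPs [8, 2, 19]. The work closest in spirit concerns single-agent learning with resets [5, 13] or with a mentor [9, 14], where there is no opponent to forewarn. That surprise has value is a classical theme of inspection games [1].

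Several of our tools are borrowed. The phases and the extended game come from [8, 18]. Truncating a value function follows [6], and combining this with a discount factor near $1-1/T$ follows [19]. Bounding variance by telescoping a square is standard (see [10]), and Lemma A.1 is a multiplicative form of a Hellinger inequality used in [17]. Our hard games extend the two-state MDP of [8]. The new ingredients are a potential that charges variance to cancelled loans and to the gain from cooperation, and an opponent that times its loans.

## 2 Preliminaries

**Game Models and Policies.** An SG is a tuple $M=(\mathcal S,\mathcal A,r,p)$ with $S$ states and $A$ joint actions $a=(a^1,a^2)\in\mathcal A^1\times\mathcal A^2$. In round $t$ the players act simultaneously, Player 1 receives $r_t=r(s_t,a_t)\in[0,1]$, and $s_{t+1}\sim p(\cdot|s_t,a_t)$. States and actions are observed. The learner is Player 1, who knows $r$ but not $p$. A policy is *stationary* if it depends only on the current state.

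**The Game Value.** The average-reward game started at $s$ has a value $\rho^*(M,s)$ [12], which may depend on $s$. We compete with the largest one, $\rho^*:=\max_s\rho^*(M,s)$.

**Notations.** Let $\Gamma(s,a)$ be the support size of $p(\cdot|s,a)$. For distributions $p,q$ and a function $f$, write $pf=\sum_ip_if_i$ and $\mathrm{Hel}^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. The value of a matrix game is denoted by $\operatorname{val}$, and $x^+=\max\{x,0\}$.

## 3 Problem Settings and Results Overview

Our only structural assumption is the one proposed at the end of [18].

**Assumption 1.** For all $s\ne s'$, some pair of stationary policies reaches $s'$ from $s$ in expected time at most $D$.

For integers $D$ and $N$, let $\mathcal G(D,N)$ be the class of SGs that satisfy Assumption 1 and have $\sum_{s,a}\Gamma(s,a)\le N$. One can always take $N=S^2A$. These games may contain traps, and they need not have a bias vector or optimal stationary policies.

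### 3.1 Control with Notice and Results Overview

The game lasts $T$ rounds. At most $K$ rounds are *controlled*, meaning that the learner chooses both actions. The others are *free*. At the start of round $\max\{1,t-\tau\}$, the learner must declare, publicly and irrevocably, whether round $t$ is controlled. Thus $\tau=0$ is control on demand, and $\tau\ge T$ is a published schedule.

The opponent knows $M$, the algorithm, the past play and all declarations so far. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T(\rho^*-r_t).$$
Let $\bar\tau=\min\{\tau,DT/K\}$ and
$$R(K,\tau)=\sqrt{DNT}+\frac{DNT}{K}+\min\Big\{\sqrt{\bar\tau NT},\ \frac{\bar\tau NT}{K}\Big\}.\tag{1}$$
The last term is the price of notice.

**Theorem 3.1.** *Let $2\le K\le T$ and $\tau\ge0$. For every $M\in\mathcal G(D,N)$ and every opponent, Algorithm 1 achieves $\mathrm{Reg}_T=\mathcal O\big(R(K,\tau)\log^3(NT/\delta)\big)$ with probability at least $1-\delta$. Its set of controlled rounds does not depend on the play.*

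**Theorem 3.2.** *There is a universal constant $C$ such that the following holds. Let $D\ge4$, $N\ge C\log T$, $DN\le K\le T$ and $\tau\ge0$. Then every algorithm has $\mathbb E[\mathrm{Reg}_T]\ge R(K,\tau)/(C\log^2T)$ for some $M\in\mathcal G(D,N)$ and some opponent.*

**Theorem 3.3.** *Under the conditions of Theorem 3.2, the minimax expected regret against stationary opponents is $\tilde\Theta(R(K,0))$ for every $\tau$.*

The lower bounds also hold against the value of the initial state. At $K=DN$ they are already linear in $T$, so smaller budgets are useless. The table gives the minimax rates at the two extremes of $\tau$.

| Budget | No notice | Published schedule |
|---|---|---|
| $DN\le K\le (DNT)^{1/2}$ | $DNT/K$ | $T\sqrt{DN/K}$ |
| $(DNT)^{1/2}\le K\le (DNT^2)^{1/3}$ | $\sqrt{DNT}$ | $T\sqrt{DN/K}$ |
| $(DNT^2)^{1/3}\le K\le (DNT^3)^{1/4}$ | $\sqrt{DNT}$ | $DNT^2/K^2$ |
| $(DNT^3)^{1/4}\le K\le T$ | $\sqrt{DNT}$ | $\sqrt{DNT}$ |

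Theorem 3.2 allows the learner to time its interventions adaptively, while Theorem 3.1 times them by coin tosses. So reacting to trouble does not improve the minimax rate, although secrecy does.

If each unit of budget costs a fee of 1, the optimal total $\min_K\{R(K,\tau)+K\}$ is of order $\sqrt{DNT}$ without notice and $\sqrt[3]{DNT^2}$ under a published schedule. For $N=S^2A$, the latter is the expression that [18] obtains by cutting the play into episodes.

Our bounds are tight in terms of $N$. The hard games are sparse, and we do not claim that the factor $S^2A$ is optimal for dense games.

## 4 Upper Confidence Algorithm with Random Sessions

The algorithm spends half of its budget on a *warm-up*, in which both players maximize the reward. Afterwards it plays an optimistic maximin policy. At random times it runs a *session* of $m$ controlled rounds, in which it steers to a state of high optimistic value.

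**Parameters.** Let
$$K_0=\lfloor K/2\rfloor,\qquad m=2D\lceil\log_2(3T)\rceil,\qquad Q=\lceil 2mT/K\rceil,\qquad d=\min\{\tau,Q\},$$
$$L=\max\Big\{\frac{7mT}{K},\ \sqrt{\frac{mT}{N}},\ \min\Big\{\sqrt{\frac{dT}{N}},\frac{dT}{K_0}\Big\}\Big\}.$$
Also let $b=d+3m+1$, $c=d+2L$, $\gamma=T/(T+1)$ and $\ell=\ln(4S^2AT^2/\delta)$. Since $d\le 3mT/K$, we have $D\le b\le L$ and $c+2m\le3L$.

**The Schedule.** Rounds $1,\dots,K_0$ are controlled. At the end of each round $t>K_0$ the learner tosses an independent coin $\xi_t$, which equals 1 with probability $1/L$. The other controlled rounds come in *blocks*.

- If $\tau\le Q$, each of the first $\lfloor K/(2m)\rfloor$ times $t$ with $\xi_t=1$ books the block $t+\tau+1,\dots,t+\tau+m$. Put $d_t=\tau$.
- If $\tau>Q$, cut time into periods of length $Q$ and book the last $m$ rounds of each. Let $d_t$ be the number of rounds strictly between $t$ and the next start of a block.

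Both schedules respect the budget and the notice, and $d_t\le d$.

A clock $j_t$ starts at 0. If $j_t>0$, then $j_{t+1}=j_t-1$. If $j_t=0$ and $\xi_t=1$, then $j_{t+1}=m+d_t$. Otherwise it stays at 0. The rounds with $1\le j_t\le m$ form the sessions.

> **Algorithm 1.** Initially each $\mathcal P_0(s,a)$ is the set of all distributions on $\mathcal S$. For phase $k=1,2,\dots$:
>
> 1. **Count.** Let $n_k(s,a)$ be the number of past visits to $(s,a)$, or 1 if there are none. For visited pairs, let $\hat p_k(s,a)$ be the empirical distribution of the next state.
> 2. **Update the confidence regions.** For visited pairs, let $\mathcal P_k(s,a)$ consist of the $\tilde p\in\mathcal P_{k-1}(s,a)$ with $\mathrm{Hel}^2(\tilde p,\hat p_k(s,a))\le|\operatorname{supp}\hat p_k(s,a)|\,\ell/n_k(s,a)$. Leave the other regions unchanged.
> 3. **Plan.** Solve (2)–(4) below.
> 4. **Execute** until some $(s,a)$ has been visited $n_k(s,a)$ times in this phase:
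>    - in the warm-up, play a maximizing joint action in (3);
>    - in a session, play a minimizing joint action in (4) with $j=j_t$;
>    - otherwise, draw $a^1_t\sim\pi_k(\cdot|s_t)$, and give Player 2 a fixed action if the round is controlled.

The algorithm *fails* if a region becomes empty or if more than $K/(2m)$ coins equal 1. After a failure it plays arbitrarily. Before a failure, every session lies in a booked block.

### 4.1 Planning in the Extended SG

With $\tilde p$ ranging over $\mathcal P_k(s,a)$, the three planning problems are
$$V_k(s)=\operatorname{val}\big\{r(s,a)+\gamma\max_{\tilde p}\tilde pV_k\big\},\tag{2}$$
$$\bar V_k(s)=\max_a\big\{r(s,a)+\gamma\max_{\tilde p}\tilde p\bar V_k\big\},\tag{3}$$
$$U_{k,0}=w_k:=\min\{c,\ \gamma(\max V_k-V_k)\},\qquad U_{k,j}(s)=\min_a\min_{\tilde p}\tilde pU_{k,j-1}.\tag{4}$$
Equations (2) and (3) define fixed points of monotone $\gamma$-contractions, which we take to be computed exactly. The policy $\pi_k$ consists of Player 1's optimal mixed actions in (2). Put
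$$\bar\rho_k=(1-\gamma)\max\bar V_k,\qquad u_k=\gamma(\max\bar V_k-\bar V_k).$$

We will prove that $\mathrm{Reg}_T=\mathcal O(NL\ell^2)$. This is trivial if $L>T/\ell$, so the upper-bound analysis assumes $L\le T/\ell$. Call round $t$ *regular* if, at its start, the algorithm has not failed and every current region contains the true distribution. The next two lemmas are proved in Appendix B.

**Lemma 4.1.** *With probability at least $1-3\delta/4$, all rounds are regular. In a regular round of phase $k$, every $\tilde p\in\mathcal P_k(s,a)$ satisfies $\mathrm{Hel}^2(\tilde p,p(\cdot|s,a))\le4\Gamma(s,a)\ell/n_k(s,a)$.*

**Lemma 4.2.** *In a regular round of phase $k$, the following hold.*

*(a) $\rho^*\le\bar\rho_k\le\dots\le\bar\rho_1\le1$ and $0\le u_k\le D$.*

*(b) $\tilde pu_k-u_k(s)\ge r(s,a)-\bar\rho_k$ for all $s$, $a$ and $\tilde p\in\mathcal P_k(s,a)$. For the maximizers in (3), the left side is at most $r(s,a)-(\bar\rho_k-c/T)^+$.*

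*(c) Let $w_k(s)<c$, let $a^2$ be arbitrary, let $a^1\sim\pi_k(\cdot|s)$, and let $\tilde p$ be the maximizer in (2) for $(s,a)$. Then $\mathbb E[\tilde pw_k]-w_k(s)\le\mathbb E[r(s,a)]-(\rho^*-c/T)^+$.*

*(d) $U_{k,m}\le m+1$.*

## 5 Analysis of the Upper Bound

Let $k(t)$ be the phase of round $t$, and let $\Delta_k=\bar\rho_k-\rho^*$ be the optimistic gain from cooperation. Set $\rho_t=\bar\rho_{k(t)}$ for $t\le K_0$ and $\rho_t=\rho^*$ for $t>K_0$. Define
$$\lambda_t=\rho_t-\frac{2c}{T}-\frac{5m}{L}-\frac bL\big(\bar\rho_{k(t)}-\rho_t\big).$$
Then $\mathrm{Reg}_T=\Lambda^{(1)}+\Lambda^{(2)}+\Lambda^{(3)}$, where
$$\Lambda^{(1)}=2c+\frac{5mT}{L},\qquad \Lambda^{(2)}=\frac bL\sum_{t>K_0}\Delta_{k(t)}-\sum_{t\le K_0}\Delta_{k(t)},\qquad \Lambda^{(3)}=\sum_{t=1}^T(\lambda_t-r_t).$$

The term $\Lambda^{(2)}$ explains the regime $T^2/K^2$. The damage a forewarned opponent can do is proportional to the gain from cooperation, and the warm-up collects that same gain in advance.

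### 5.1 Bounding $\Lambda^{(3)}$

Fix a regular round $t$ of phase $k$ at $(s,j)=(s_t,j_t)$, and fix Player 2's action. Let $\tilde{\mathbb E}$ denote expectation over an *imagined step*. In this step $a^1$ and the coin have their true laws, but the next state is drawn from the $\tilde p$ selected by the plan being followed. A prime marks a value after the step, and $\partial f=f'-f$.

**The Debt.** In the warm-up let $W=u_k$. Afterwards let
$$W(s,j)=\begin{cases}U_{k,j}(s)+2j,&0\le j\le m,\\ \min\{w_k(s),\,j-m\}+3m+1,&m<j\le m+d.\end{cases}$$
In all cases $0\le W\le3L$. The next lemma says that debt grows only in exchange for reward, and that debt above the level $b$ is cancelled at a rate of order $1/L$.

**Lemma 5.1.** *With $\rho=(\rho_t-c/T)^+$ and $\zeta=(3m+1)/L$,*
$$\tilde{\mathbb E}[\partial W]\le\tilde{\mathbb E}[r]-\rho-\frac{(W-b)^+}{3L}+\zeta.$$

**The Potential.** Let
$$y=\big((W-b)^+,\ (b+u_k-W)^+,\ u_k\big),\qquad \Phi=W-\frac{\|y\|_2^2}{12L},\qquad\theta=\frac1{144L}.$$
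Each coordinate of $y$ absorbs one source of variance. The first absorbs fluctuations of the debt above $b$, which cancellation pays for. The second absorbs fluctuations below $b$, which cost about $b\Delta_k/L$ per round. The third absorbs the fluctuations of $u_k$.

**Lemma 5.2.** *We have $-2L\le\Phi\le3L$ and $\tilde{\mathbb E}\exp\big(\theta(\lambda_t-r+\partial\Phi)\big)\le1$.*

Halving $\theta$ carries this inequality over to the true model, at the cost of a squared Hellinger distance. These costs have a logarithmic sum for each pair $(s,a)$.

**Lemma 5.3.** *With probability at least $1-\delta$, all rounds are regular and $\Lambda^{(3)}=\mathcal O(NL\ell^2)$.*

Lemmas 5.1–5.3 are proved in Appendix C.

*Proof of Theorem 3.1.* Work on the event of Lemma 5.3. By Lemma 4.2(a), $\Delta_k$ is nonincreasing and lies in $[0,1]$. Hence
$$\Lambda^{(2)}\le\Delta_{k(K_0)}\Big(\frac{bT}{L}-K_0\Big)\le\frac{4mT}{L}+\Big(\frac{dT}{L}-K_0\Big)^+.$$
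The choice of $L$ gives $mT/L\le NL$. It also gives $L\ge dT/K_0$ or $L\ge\sqrt{dT/N}$, and in either case $(dT/L-K_0)^+\le NL$. Since $c\le3L$, we obtain $\mathrm{Reg}_T=\mathcal O(NL\ell^2)$. Finally, $m=\mathcal O(D\log T)$, $d=\mathcal O(\bar\tau\log T)$ and $K_0\ge K/3$, so $NL=\mathcal O(R(K,\tau)\log T)$. ∎

## 6 Analysis of the Lower Bound

**The Loan Game.** Take integers $n\ge91$ and $1\le\kappa\le D$, a real $H\ge1$, and an integer $B$ with $nH\le B\le T/16$. Put $\alpha=8B/T$ and $\varepsilon=\sqrt{nH/(32B)}$. Both are at most $1/2$.

The states are $g,z_0,\dots,z_{\kappa-1}$, and we write $z_\kappa=g$. Play starts at $g$. Player 1 has actions $1,\dots,n$, one of which is an unknown good action $a^*$. Player 2 has the actions *lend*, *hold* and *help*. The state changes only as listed below.

| State | Player 2 | Reward | Transition |
|---|---|---|---|
| $g$ | lend | $1/2+\alpha$ | to $z_0$ with probability $\alpha/H$ (a *loan*) |
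| $g$ | hold | $1/2$ | none |
| $g$ | help | $1/2$ | to $z_0$ if $a^1=1$ |
| $z_i$ | lend or hold | $0$ | to $g$ with probability $(1-\varepsilon\mathbf 1\{a^1\ne a^*\})/(2H)$ (a *repayment*) |
| $z_i$ | help | $1/2$ | to $z_{i+1}$ with probability $\kappa/D$ |

The game has at most $12\kappa n$ possible transitions. Under *help*, the states form a cycle with one leg of length 1 and $\kappa$ legs of expected length $D/\kappa\ge1$. Every trip omits a leg, so Assumption 1 holds.

Suppose Player 1 plays action 2 at $g$ and $a^*$ elsewhere. Then the expected increment of $H\mathbf 1\{s\ne g\}$ is at most $r-1/2$ against every action. So the value is at least $1/2$ from every state.

Call a loan *unpaid* if the stay outside $g$ that it begins does not end with a repayment within the $T$ rounds. Let $I$ be the number of unpaid loans. The following lemma is proved in Appendix D.

**Lemma 6.1.** *Fix an algorithm, and an opponent that does not depend on $a^*$. Suppose that, for every $a^*$, lend is played in at least $T/2$ rounds almost surely and $H\,\mathbb E[I]\le\sqrt{nHB}/91$. Then $\mathbb E[\mathrm{Reg}_T]\ge\sqrt{nHB}/91$ for some $a^*$.*

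*Proof of Theorem 3.2.* We treat the three terms of (1) in turn. We always take $n=\lfloor N/(16\kappa)\rfloor$ with $\kappa\le\lceil\log_2T\rceil$, so $n\ge91$ when $C$ is large.

**The first term.** This is the bound of [8]. Take $\kappa=1$, $H=D/4$ and $B=\lfloor T/16\rfloor$, and delete the actions *hold* and *help*. Then $nH\le B$, because $DN\le T$. The diameter is at most $\max\{H/\alpha,2H\}\le D$, because $\alpha\ge1/4$. Also $I\le1$ and $H\le\sqrt{nHB}/n$. Lemma 6.1 gives regret $\Omega(\sqrt{DNT})$.

**The second term.** Take $\kappa=1$, $B=\lfloor T/16\rfloor$ and $H=nB\,(D/(182K))^2$. If $K>T/2$ or $H<1$, then $DNT/K=\mathcal O(\sqrt{DNT})$ and the first case suffices.

Otherwise let the opponent always lend. We have $nH\le B$, because $nD\le K$. Each controlled round ends a stay by *help* with probability at most $1/D$, so $\mathbb E[I]\le K/D+1\le2K/D$. Since $2HK/D=\sqrt{nHB}/91$, Lemma 6.1 gives regret $\Omega(DNT/K)$.

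**The third term.** Let $C_0$ be a large constant. If $\bar\tau\le C_0D\ln T$, the third term is $\mathcal O(\sqrt{DNT\log T})$ and the first case suffices. Assume $\bar\tau>C_0D\ln T$, which implies $K\le T/C_0$. Set
$$\kappa=\min\{D,\lceil\log_2T\rceil\},\quad \omega=\Big\lfloor\frac{\bar\tau}{48}\Big\rfloor,\quad H=\frac{\omega}{8\ln T},\quad B=\Big\lfloor\min\Big\{\frac T{16},\ nH\Big(\frac{T}{1456K}\Big)^2\Big\}\Big\rfloor.$$
Then $\omega\ge D$ and $H\ge1$. Since $N\bar\tau\le DNT/K\le T$ and $K\le T/C_0$, both entries of the last minimum exceed $2nH$. Hence $B\ge nH$.

Call round $t$ *quiet* if it is free, $t+\omega\le T$, and at most $D/6$ of the rounds $t+1,\dots,t+\omega$ are controlled. The opponent can recognize quiet rounds because $\omega\le\tau$. It lends in quiet rounds and holds in all other free rounds. Each controlled round belongs to at most $\omega$ of these windows. So at most $K+\omega+6K\omega/D\le T/2$ rounds are not quiet.

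A loan made in a quiet round can be unpaid only if one of two events occurs in its window.

- *Help* succeeds $\kappa$ times. This has probability at most $\binom{\lfloor D/6\rfloor}{\kappa}(\kappa/D)^\kappa$. That is zero if $\kappa=D$, and at most $(e/6)^\kappa\le1/T$ otherwise.
- The stay outlasts the window. The window contains at least $\omega/2$ free rounds, so this has probability at most $(1-\frac1{4H})^{\omega/2}\le1/T$.

In expectation, at most $\alpha K/H$ loans are made in controlled rounds and at most $\alpha T/H$ in quiet rounds. Therefore
$$H\,\mathbb E[I]\le\alpha(K+2)\le\frac{16BK}{T}\le\frac{\sqrt{nHB}}{91},$$
where the last step uses the choice of $B$. Lemma 6.1 gives regret $\Omega(\min\{\sqrt{nHT},\,nHT/K\})$, and $nH=\Omega(N\bar\tau/\log^2T)$. ∎

*Proof of Theorem 3.3.* The opponents in the first two cases above are stationary, which gives the lower bound. For the upper bound, take Algorithm 1 with $\tau=0$ and $\delta=1/T$. Toss all its coins before round 1 and publish the resulting schedule. A stationary opponent ignores the declarations, so the law of the play is unchanged and Theorem 3.1 applies. ∎

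## 7 Offline Training Alone

An elementary example shows why control must be spread over the whole play. It also gives a negative answer to the purely offline form of the question in [18].

**Proposition 7.1.** *In two-state games with $D=1$ and $A=6$, the following hold.*

*(a) No fixed number of fully controlled rounds suffices to find, with probability $2/3$, a stationary policy that is $1/2$-optimal from the initial state.*

*(b) If $4$ divides $T$ and only the first $T/2$ rounds may be controlled, every algorithm has expected regret at least $T/256$ in some such game.*

*Proof.* The initial state $g$ pays 1 and the other state $z$ pays 0. At $z$, Player 2 chooses whether to stay or to move to $g$. In free rounds it stays. At $g$, Player 1 either moves to $z$ or pulls one of two arms. One unknown arm leaks to $z$ with probability $\eta>0$, and the other never does. The value at $g$ is 1.

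(a) A stationary policy with a positive guarantee from $g$ uses only the safe arm. For any fixed number of rounds, the total variation distance between the laws of play in the two games tends to 0 with $\eta$.

(b) Let $\eta=1/T$ and fix the learner's random seed. The trajectory with no leak is the same in both games, and it has probability at least $1/4$. If it is at $z$ in some round of $(T/2,3T/4+1]$, the expected regret is at least $T/16$.

Otherwise it pulls some arm at least $T/8$ times in $(T/2,3T/4]$. If that arm is the leaky one, the first leak falls in this interval with probability at least $1/32$ and costs at least $T/4$. Averaging over the two games and the seed gives the claim. ∎

## 8 Open Problems

We have determined the price of notice in terms of the number $N$ of possible transitions. For dense MDPs, $SA$ can replace $N$ in the first term of (1) when $T$ is large [2, 19]. We do not know whether the same is true of the notice term.

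Our regret counts the rewards of controlled rounds, and the warm-up relies on this. Leaving those rounds unscored changes the regret by at most $K$, so it does not affect the rates for small budgets. Whether the regime $T^2/K^2$ survives this change is open.

## Appendix A: Inequalities

**Lemma A.1.** *If $1\le f\le2$, then $pf\le\sqrt{\tilde pf^2}\,\exp(5\,\mathrm{Hel}^2(p,\tilde p))$ for all distributions $p,\tilde p$.*

*Proof.* Let $\mu=\tilde pf$, $v=\tilde pf^2-\mu^2$ and $h=\mathrm{Hel}(p,\tilde p)$. We have
$$p_i-\tilde p_i=(\sqrt{p_i}-\sqrt{\tilde p_i})^2+2\sqrt{\tilde p_i}\,(\sqrt{p_i}-\sqrt{\tilde p_i}).$$
Multiply by $f_i-\mu$, sum, and apply the Cauchy–Schwarz inequality. This gives $pf-\mu\le h^2+2h\sqrt v\le5h^2+v/4$. Also $\sqrt{\tilde pf^2}-\mu=v/(\sqrt{\tilde pf^2}+\mu)\ge v/4$. Hence $pf\le\sqrt{\tilde pf^2}+5h^2$, and the claim follows from $\tilde pf^2\ge1$. ∎

**Lemma A.2** ([3, Theorem 11.1.4]). *The empirical distribution of $n$ independent samples from $p$ equals a given $\nu$ with probability at most $e^{-n\,\mathrm{KL}(\nu\|p)}$.*

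## Appendix B: Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Regard the successive next states of each pair $(s,a)$ as an i.i.d. sequence drawn in advance. Fix a pair and a sample size $n\le T$. At most $(ST)^i$ empirical distributions have support size $i$. By Lemma A.2 and $\mathrm{KL}\ge\mathrm{Hel}^2$, the true distribution violates the constraint of Step 2 with probability at most
$$\sum_{i\ge1}(STe^{-\ell})^i\le2STe^{-\ell}.$$
A union bound over pairs and sample sizes gives $\delta/2$.

The sum $\Xi$ of the coins satisfies $\mathbb Ee^\Xi\le e^{2T/L}$. So $\Xi>3T/L$ has probability at most $e^{-T/L}\le e^{-\ell}\le\delta/4$. Since $3T/L\le K/(2m)$, the first claim follows.

For visited pairs, the second claim follows from the triangle inequality and $|\operatorname{supp}\hat p_k(s,a)|\le\Gamma(s,a)$. For the other pairs it follows from $\mathrm{Hel}^2\le2$. ∎

*Proof of Lemma 4.2.* (a) The regions shrink with $k$, so monotonicity gives $0\le V_k\le\bar V_k\le\dots\le\bar V_1\le1/(1-\gamma)$.

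Let Player 2 use its optimal mixed actions from (2) in the true game. Whatever Player 1 does,
$$\mathbb E[r_t+\gamma V_k(s_{t+1})\mid\text{past}]\le V_k(s_t)\le\gamma V_k(s_t)+(1-\gamma)\max V_k.$$
Summing over $t$ gives $\rho^*\le(1-\gamma)\max V_k\le\bar\rho_k$.

In the true game, $\gamma^t\bar V_k(s_t)$ is a bounded supermartingale under any policies. From $s$, go to a maximizer of $\bar V_k$ in a random time $\eta$ with $\mathbb E\eta\le D$. Then
$$\bar V_k(s)\ge\mathbb E[\gamma^\eta]\max\bar V_k\ge(1-(1-\gamma)D)\max\bar V_k\ge\max\bar V_k-D.$$

(b) For any vector $V\ge0$ and $G=\gamma(\max V-V)$, we have
$$\tilde pG-G(s)=r(s,a)-(1-\gamma)V(s)+\big[V(s)-r(s,a)-\gamma\tilde pV\big],\tag{5}$$
$$(1-\gamma)V(s)=(1-\gamma)\max V-G(s)/T\ \ge\ 0.\tag{6}$$
For $V=\bar V_k$, the bracket in (5) is nonnegative, and it vanishes at the maximizers. Now use (6) and $0\le u_k\le D\le c$.

(c) For $V=V_k$, the bracket in (5) has nonpositive expectation. We have $w_k\le G$ everywhere and $w_k(s)=G(s)<c$. By (6) and the proof of (a), $(1-\gamma)V_k(s)\ge(\rho^*-c/T)^+$.

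(d) The number $U_{k,m}(s)$ is the least expected value of $w_k$ after $m$ steps, over all ways of choosing joint actions and admissible distributions. Consider the following way.

First use the true distributions to head for a maximizer of $V_k$, where $w_k=0$. By Markov's inequality, each stretch of $2D$ steps succeeds with probability at least $1/2$. So all stretches fail with probability at most $1/(3T)$, which contributes at most $c/(3T)\le1$.

After arrival, play as in (c). The mean of $w_k$ then grows by at most 1 per step; this is also true, trivially, at states where $w_k=c$. The total is at most $m+1$. ∎

## Appendix C: Proofs of Lemmas 5.1, 5.2 and 5.3

Write $\bar r=\tilde{\mathbb E}[r]$, $w=w_k(s)$ and $u=u_k(s)$.

*Proof of Lemma 5.1.* In the warm-up $W\le D\le b$, and the claim follows from Lemma 4.2(b).

After the warm-up, the right side of the claimed inequality is always at least $-2+\zeta$. By Lemma 4.2(d),
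$$W(s',j')\le\min\{w',\,j'-m\}+3m+1\qquad\text{for all }j'\ge m.\tag{7}$$

*Case $1\le j\le m$.* By (4), $\tilde{\mathbb E}[\partial W]=-2$.

*Case $j>m$.* Here $W\le b$. If $w\ge j-m$, then (7) gives $\partial W\le-1\le\bar r-\rho$. Otherwise $w<d<c$, and (7) gives $\partial W\le w'-w$. Now apply Lemma 4.2(c).

*Case $j=0$.* Here $W=w$. The function $\chi(x)=x-(x-d)^+/L$ is concave and nondecreasing. Averaging over the coin and using (7),
$$\tilde{\mathbb E}[W']\le\tilde{\mathbb E}[\chi(w')]+\zeta\le\chi(\tilde{\mathbb E}[w'])+\zeta.$$
If $w=c$, this is at most $\chi(c)+\zeta=w-2+\zeta$. If $w<c$, Lemma 4.2(c) bounds it by
$$\chi(w+\bar r-\rho)+\zeta\le w+\bar r-\rho-\frac{(w-1-d)^+}{L}+\zeta,$$
which suffices because $1+d\le b$. ∎

*Proof of Lemma 5.2.* We have $y_1\le3L$, $y_2\le2b\le2L$ and $y_3\le D\le L$. Thus $\|y\|^2\le14L^2$, which gives the range of $\Phi$. Let $Z=\rho-r+\partial\Phi$, with $\rho$ as in Lemma 5.1.

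*The mean of $Z$.* Put $\sigma=\bar r-\rho+\zeta-\tilde{\mathbb E}[\partial W]$. Lemma 5.1 gives $\sigma\ge y_1/(3L)\ge0$, and Lemma 4.2(b) gives $\tilde{\mathbb E}[\partial u]\ge\bar r-\bar\rho_k$. We bound the three coordinates as follows. Each bound is trivial when its coordinate is zero.

- If $y_1>0$, then $\partial y_1\ge\partial W$. So $-2y_1\tilde{\mathbb E}[\partial y_1]\le2y_1(1+\sigma)\le12L\sigma$.
- If $y_2>0$, then $\partial y_2\ge\partial u-\partial W$. So $-2y_2\tilde{\mathbb E}[\partial y_2]\le4b(\bar\rho_k-\rho+\zeta)$.
- Since $\tilde{\mathbb E}[\partial u]\ge-1$, we have $-2y_3\tilde{\mathbb E}[\partial y_3]\le2D$.

Now $\tilde{\mathbb E}[Z]=\zeta-\sigma-\tilde{\mathbb E}\big[\|\partial y\|^2+2\langle y,\partial y\rangle\big]/(12L)$. Using $b\le L$, we get
$$\tilde{\mathbb E}[Z]\le-\frac{\tilde{\mathbb E}\|\partial y\|^2}{12L}+\frac43\zeta+\frac{D}{6L}+\frac bL(\bar\rho_k-\rho).\tag{8}$$

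*The square of $Z$.* Consider the interval between $W$ and $W'$. Its part above $b$ has length $|\partial y_1|$. Its part below $b$ lies within its part below $b+u$, whose length is
$$|(b+u-W')^+-(b+u-W)^+|\le|\partial y_2|+|\partial y_3|.$$
Hence $|\partial W|\le\sqrt3\,\|\partial y\|$. Also $|\partial(\|y\|^2)|\le\|y+y'\|\,\|\partial y\|\le8L\|\partial y\|$. So $|\partial\Phi|\le2.4\|\partial y\|$, and
$$Z^2\le2+12\|\partial y\|^2.\tag{9}$$

*Conclusion.* We have $|\theta Z|\le\theta(1+5L)\le1$, so $e^{\theta Z}\le1+\theta(Z+\theta Z^2)$. When (8) and (9) are substituted, the terms in $\|\partial y\|^2$ cancel. Since $m\ge6D$, we have $\frac43(3m+1)+\frac D6+\frac1{72}\le5m$. Therefore
$$\tilde{\mathbb E}[e^{\theta Z}]\le\exp\Big(\theta\,\frac{5m+b(\bar\rho_k-\rho)}{L}\Big).$$
Finally, $\rho\ge\rho_t-c/T$ and $b\le L$ imply $\lambda_t\le\rho-(5m+b(\bar\rho_k-\rho))/L$. ∎

*Proof of Lemma 5.3.* Let $x_t=(s_t,j_t)$. Let $f_t=\exp(\theta(\Phi+2L)/2)$, where $\Phi$ is the potential in force in round $t$. Then $1\le f_t\le2$. Put $\beta_t=20\Gamma(s_t,a_t)\ell/n_{k(t)}(s_t,a_t)$. In regular rounds define
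$$E_t=\exp\Big(\frac\theta2(\lambda_t-r_t)-\beta_t\Big)\frac{f_t(x_{t+1})}{f_t(x_t)},$$
and in other rounds let $E_t=1$.

In a regular round, condition on the past and on $a^2_t$. For each value of $a^1_t$ and of the coin, apply Lemmas A.1 and 4.1 to the next state. Then average over $a_t^1$ and the coin by Jensen's inequality. By Lemma 5.2,
$$\mathbb E[E_t\mid\text{past},a_t^2]\le\Big(\tilde{\mathbb E}\exp\big(\theta(\lambda_t-r+\partial\Phi)\big)\Big)^{1/2}\le1.$$
So $\mathbb E\prod_tE_t\le1$, and $\prod_tE_t\le e^\ell$ with probability at least $1-\delta/4$. Intersect this event with that of Lemma 4.1.

At the $i$-th visit to a pair we have $n_k\ge i/2$. Hence $\sum_t\beta_t\le40N\ell(1+\ln T)\le40N\ell^2$.

Every phase but the last ends with a first visit or with the doubling of a count. So there are at most $1+SA(1+\log_2T)$ phases. The function $f_t$ changes only between phases and at the end of the warm-up. The ratios $f_t(x_{t+1})/f_t(x_t)$ therefore telescope over at most $2N\ell$ intervals, and each interval contributes a factor of at least $1/2$.

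Taking logarithms gives $\frac\theta2\Lambda^{(3)}\le\ell+40N\ell^2+2N\ell$. ∎

## Appendix D: Proof of Lemma 6.1

A *debt round* is a round in which the state is not $g$ and Player 2's action is *lend* or *hold*. Let $X$ count the debt rounds, and let $X^-$ count those with $a^1\ne a^*$. Let $Y$ count the rounds in which *lend* is played at $g$. Let $F$ and $J$ count the loans and the repayments.

**Regret comes from wrong actions.** The table of rewards and transitions gives
$$\mathrm{Reg}_T\ge\frac X2-\alpha Y,\qquad H\,\mathbb E[F]=\alpha\,\mathbb E[Y],\qquad H\,\mathbb E[J]=\frac12\mathbb E[X-\varepsilon X^-].$$
Since $F\le J+I$,
$$\mathbb E[\mathrm{Reg}_T]\ge\frac\varepsilon2\,\mathbb E[X^-]-H\,\mathbb E[I].\tag{10}$$

**There are many debt rounds.** Stop the play after the $B$-th debt round, or after round $T$ if there is no such round. Mark the stopped counts with a superscript $\circ$.

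At most one loan is outstanding at the stop, so $F^\circ\le J^\circ+I+1$. We also have $H\,\mathbb E[F^\circ]=\alpha\,\mathbb E[Y^\circ]$ and $H\,\mathbb E[J^\circ]\le B/2$. By hypothesis $X+Y\ge T/2$, so $Y^\circ\ge T/2-B\ge T/4$ on the event $X<B$. Using $\alpha=8B/T$ and $nH\le B$,
$$2B\,\mathbb P(X<B)\le\alpha\,\mathbb E[Y^\circ]\le\frac B2+H\,\mathbb E[I]+H\le B.$$
Hence $\mathbb E[X^\circ]\ge B/2$ for every $a^*$.

**The good action is not found.** Let $\mathbb P_i$ be the law of the stopped play when $a^*=i$, and let $\mathbb P_0$ be its law when no action is good. Let $X_i$ count the debt rounds of the stopped play in which $a^1=i$. Choose $i$ with $\mathbb E_0[X_i]\le B/n$.

With $q=1/(2H)\le1/2$, the KL divergence of $\mathrm{Bernoulli}((1-\varepsilon)q)$ from $\mathrm{Bernoulli}(q)$ is at most $\varepsilon^2q/(1-q)\le\varepsilon^2/H$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{B\varepsilon^2}{nH}=\frac1{32}.$$
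By Pinsker's inequality and $0\le X_i\le B$, we get $\mathbb E_i[X_i]\le B/n+B/8\le B/4$.

For $a^*=i$ we therefore have $\mathbb E[X^-]\ge\mathbb E_i[X^\circ-X_i]\ge B/4$. By (10),
$$\mathbb E[\mathrm{Reg}_T]\ge\Big(\frac1{8\sqrt{32}}-\frac1{91}\Big)\sqrt{nHB}\ge\frac{\sqrt{nHB}}{91}.\qquad∎$$
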